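# Ranking from overlapping lists with optimal regret at every cutoff

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Ranking, Improper learning, Minimax regret

**Abstract.** In each of $T$ trials a learner sees $K$ ranked lists of $N$ items, and then one item is requested. The lists may overlap and may change arbitrarily between trials. A combined list of size $n$ takes a top segment from each list, with segment lengths summing to $n$. Warmuth, Koolen and Helmbold learned the best combined list of one size when the lists are disjoint. They showed that finding it is NP-hard when the lists overlap, and they left open how to rank the items. We allow the learner to rank the items in any order. We give a randomized polynomial-time algorithm whose first $n$ items miss, in expectation, only $O(\sqrt{Tr\ln(eK/r)})$ more requests than the best combined list of size $n$, where $r=\min\{n,K\}$. This holds for all $n\le N$ at once. The regret is optimal up to a constant factor, even among learners that have unlimited time and serve a single cutoff. Against combined lists that are one slot shorter than the cutoff, the regret is bounded independently of $T$. Our comparators pay for every slot they use, including duplicates. If duplicates were free, then an efficient learner would yield one for DNF formulas.

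## 1. Introduction

We show how to merge $K$ ranked lists into one ranking that is good at every depth. In each trial the learner is shown $K$ base lists of $N$ items each. The lists may share items, and their contents may change completely between trials, as happens when $K$ search engines answer a new query. The learner ranks the items, and then one item is requested. The learner *misses at cutoff $n$* if this item is not among its first $n$.

Our comparators are the combined lists of Warmuth, Koolen and Helmbold [21]. A combined list of size $n$ fixes numbers $c_1+\dots+c_K=n$ and always takes the first $c_k$ slots of list $k$. Let $B_n$ be the number of misses of the best such list in hindsight, and let $A_n$ be the number of misses of the learner at cutoff $n$. Put

$$\kappa_n:=r\ln\frac{eK}{r},\qquad\text{where } r=\min\{n,K\}.$$

In particular, $\kappa_n=K$ for $n\ge K$. Our main result is a polynomial-time algorithm that achieves, over $T$ trials,

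$$\mathbb E\Big[\max_{1\le n\le N}\frac{A_n-B_n}{\sqrt{\kappa_n}}\Big]=O(\sqrt T). \tag{1}$$

Any learner can be forced to have regret $\Omega(\min\{T,\sqrt{T\kappa_n}\})$ at any single cutoff $n$. So serving all cutoffs with one ranking, and doing so efficiently, costs only a constant factor.

The algorithm is *improper*: its first $n$ items need not form a combined list. This is necessary. A learner that merely interleaves the base lists suffers linear regret at some cutoff, already for two disjoint lists.

**Previous work.** For disjoint lists and one cutoff $N\gg K$, the paper [21] implements Hedge [12] over all combined lists and obtains regret $O(\sqrt{B_NK\ln(N/K)}+K\ln(N/K))$. For overlapping lists it shows that an efficient learner that outputs combined lists cannot have small regret unless RP = NP. It therefore turns to a surrogate loss, which charges for every omitted copy of the requested item, even on a hit. Its first open problem is to rank the items. The obstacle noted there is that learners for different sizes need not produce nested lists. Bound (1) handles ranking and overlap together, with the true miss count.

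Greedy online methods for the related problem of scheduling $K$ activities achieve the factor $1-1/e$ for coverage and the factor $4$ for mean cover time [20]. These factors are optimal for the offline problems unless P = NP [9,10]. Our bounds have factor one, because our learner sees the lists and may choose individual items. Algorithms for learning permutations [2,11,14] compete with a fixed ranking of a fixed set of items. That is a different comparator from ours when the contents of the lists change.

**Avoiding the hardness.** Enlarging the output class is a classical way around NP-hardness [19]. Suppose that slot $p$ of list $k$ has weight $x_{k,p}\ge0$ and that the weights sum to $n$. Give each item the total weight of its slots, capped at one. This is the usual relaxation of maximum coverage [1], and rounding it to segments loses a constant factor. However, the capped weights sum to at most $n$, so they are exactly the inclusion probabilities of a random set of at most $n$ *items*. We learn the weights by updating only when the requested item is below the cap, in the manner of Winnow [3,17].

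**One ranking for all cutoffs.** If the distribution of the next request were known, then sorting by probability would be optimal at every cutoff. A minimax argument in the style of Blackwell [4] turns this observation into a worst-case algorithm. The use of one forecast for many decision problems also underlies [16,18]. Here we have exponentially many comparators, and optimizing over them is NP-hard, so we cannot test the forecast against each of them.

**Removing the logarithms.** These two ideas alone lose logarithmic factors. We remove them by chaining exponential weights over several resolutions, an idea from [5,6]. We chain once inside each base list and once across nearby cutoffs. The second chain enumerates coarse combined lists explicitly, but we can stop it while their number is still polynomial.

**Outline of the paper.** Section 2 fixes the setting. Section 3 gives a nearly linear-time algorithm for one cutoff. Section 4 proves (1), derives bounds for position-dependent costs, and gives bounds that do not grow with $\sqrt T$. Section 5 contains the lower bounds. Section 6 treats comparators that skip duplicates for free, and Section 7 lists open problems.

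## 2. Setting

There are $K\ge2$ base lists, each with $N$ distinct items, and the horizon $T$ is known. In trial $t$ the learner sees the lists and draws a ranking $\pi_t$ of the items on them. We write $\pi_t(j)$ for the position of item $j$. The lists and the request $j_t$ may depend on earlier trials, but not on the draw of $\pi_t$. A request that is on no list is missed by everyone, and we ignore such trials.

For $\boldsymbol c\in\{0,\dots,N\}^K$ let $|\boldsymbol c|=\sum_kc_k$, and let $\mathbb C_{n,K}$ be the set of all $\boldsymbol c$ with $|\boldsymbol c|=n$. Let $h_t(\boldsymbol c)=1$ if $j_t$ is among the first $c_k$ slots of list $k$ for some $k$, and let $h_t(\boldsymbol c)=0$ otherwise. Then

$$A_n-B_m=\max_{\boldsymbol c\in\mathbb C_{m,K}}\sum_t\big(h_t(\boldsymbol c)-\mathbb 1[\pi_t(j_t)\le n]\big).$$

An *interleaving* is an ordering of the $KN$ slots that respects the order of each list. Its first $n$ slots form a combined list of size $n$.

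The sequence $\kappa_n$ is nondecreasing and satisfies $\min\{n,K\}\le\kappa_n\le K$ and $\kappa_{2n}\le2\kappa_n$. Constants hidden in regret bounds are absolute. Running times count operations on real numbers, including $\exp$ and $\ln$. "Polynomial" means polynomial in $K$, $N$ and $T$.

Both chains use the following device. A *soft-max tree* is a rooted tree in which each internal node $u$ has a rate $\eta_u>0$ and positive priors $q_{u'}$ on its children, with sum at most one. Given scores $G(e)$ at the leaves, define

$$\Psi_e=G(e),\qquad \Psi_u=\frac1{\eta_u}\ln\sum_{u'\text{ child of }u}q_{u'}\exp(\eta_u\Psi_{u'}).$$

The value $\Psi(G)$ at the root is convex and nondecreasing in $G$. Consider the random walk from the root that steps from $u$ to $u'$ with probability $q_{u'}\exp(\eta_u(\Psi_{u'}-\Psi_u))$. Let $P(u)$ be the probability that it visits $u$. By the chain rule, $P(e)=\partial\Psi/\partial G(e)$.

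Clearly $\Psi(0)\le0$. Keeping only one term of each sum gives, for every leaf $e$,

$$\Psi(G)\ge G(e)-\sum_{(u,u')\text{ on the path to }e}\frac{\ln(1/q_{u'})}{\eta_u}. \tag{2}$$

**Lemma 2.1.** *Let the root have rate $\eta\le1$. Change each score $G(e)$ by $\delta_e\in[-1,1]$, and let $\delta_u$ be the resulting change of $\Psi_u$. Let $\omega_u$ be the difference between the largest and the smallest $\delta_e$ below $u$. Then $\delta_u$ lies between these two values. Moreover, with $P$ taken before the change,*

$$\delta_{\rm root}\le\sum_{u\text{ child of root}}P(u)\,(\delta_u+\eta\delta_u^2), \tag{3}$$

$$\sum_{u\text{ child of root}}P(u)\,\delta_u\le\sum_eP(e)\,\delta_e+\frac18\sum_{\substack{u\text{ internal}\\u\ne\rm root}}P(u)\,\eta_u\omega_u^2. \tag{4}$$

**Proof.** We have $\delta_u=\eta_u^{-1}\ln\mathbb E\exp(\eta_u\delta_{u'})$, where $u'$ is the next step of the walk from $u$. The first claim follows by induction. For (3), use $e^x\le1+x+x^2$ on $[-1,1]$ and $\ln(1+x)\le x$. Hoeffding's lemma [7, Lemma A.1] gives $\delta_u\le\mathbb E\delta_{u'}+\eta_u\omega_u^2/8$ for any rate. Applying it at every internal node below the root gives (4). □

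## 3. The algorithm for one cutoff

We describe a deterministic procedure $\mathrm{Cover}(m,\eta)$ with an integer budget $m\ge1$ and a rate $\eta\in(0,1]$. In each trial it assigns a number $z_t(j)\in[0,1]$ to every item. It looks only at the first $m$ slots of each list, and it also accepts shorter lists.

### 3.1. The procedure

Let $w$ be the largest power of two that is at most $\max\{1,m/K\}$. Put $s=m/w$ and $\rho=s/(s+K)$. We use a soft-max tree whose leaves are segment lengths.

The root has rate $\eta$. Its children are indexed by $i=0,\dots,\lfloor s\rfloor$ and have priors $(1-\rho)\rho^i$. Child $i$ is the root of a complete binary tree over the lengths $iw,\dots,iw+w-1$, in their natural order. In this binary tree, a node of height $h\ge1$ has priors $(\frac12,\frac12)$ and rate $\eta\sqrt{w/2^h}$.

Each list $k$ has its own copy of the tree, with scores $G_k(p)=H_k(p)-Vp$ and visit probabilities $P_k$. The counts $H_k(p)$ and the common price $V$ start at zero. Define

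$$F=mV+\sum_k\Psi(G_k),\qquad \lambda=\sum_k\sum_pp\,P_k(p).$$

The function $F$ is convex in $V$, with derivative $m-\lambda$. Hence the load $\lambda$ is nonincreasing in $V$. It is also continuous and tends to zero as $V\to\infty$.

Let $\mathbb 1_{\ge p}$ be the indicator vector of the lengths that are at least $p$. A trial has three steps.

1. If $\lambda>(1+\eta)m$, raise $V$ to a value at which $m\le\lambda\le(1+\eta)m$.
2. Give slot $(k,p)$ the weight $x_{k,p}=\Psi(G_k+\mathbb 1_{\ge p})-\Psi(G_k)$. Let $z_t(j)$ be the total weight of the slots holding $j$, capped at one.
3. If $z_t(j_t)<1$, call the trial *active* and add $\mathbb 1_{\ge p}$ to $H_k$ for every slot $(k,p)$ that holds $j_t$.

### 3.2. Analysis

**Lemma 3.1.** *In every trial, $\sum_jz_t(j)\le(1+4\eta)m$. For every sequence of trials and every $\boldsymbol c$ with $|\boldsymbol c|\le m$,*

$$\sum_t\big(h_t(\boldsymbol c)-z_t(j_t)\big)\le\frac{6\kappa_m}{\eta}.$$

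**Proof.** Apply Lemma 2.1 to the change $\mathbb 1_{\ge p}$ of $G_k$. All changes lie in $[0,1]$, so $x_{k,p}$ is at most $1+\eta$ times the right side of (4). Now sum over $p\ge1$.

The first terms of (4) add up to at most $\sum_ppP_k(p)$. A node of height $h$ has $\omega_u=1$ for fewer than $2^h$ values of $p$, and $\omega_u=0$ for the others. So the second terms add up to at most

$$\frac18\sum_{h=1}^{\log_2w}2^h\eta\sqrt{w/2^h}\le\frac{\eta m}{2K}.$$

Indeed, the sum is empty if $w=1$, and otherwise it is at most $\eta w/2$ with $w\le m/K$. Summing over the lists gives

$$\sum_jz_t(j)\le(1+\eta)(\lambda+\eta m/2)\le(1+\eta)(1+3\eta/2)m\le(1+4\eta)m.$$

For the second claim we follow $F$. Initially $F\le0$. Step 1 does not increase $F$, because $\lambda\ge m$ while $V$ rises. In an active trial the cap is not reached, so step 3 increases $F$ by exactly $z_t(j_t)$. At the end, therefore,

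$$F\le\sum_{t\text{ active}}z_t(j_t).$$

On the other hand, apply (2) to leaf $c_k$ of each tree. Since $V\ge0$, $|\boldsymbol c|\le m$ and $\sum_k\lfloor c_k/w\rfloor\le s$, we get

$$F\ge\sum_kH_k(c_k)-\frac1\eta\Big(K\ln\Big(1+\frac sK\Big)+s\ln\Big(1+\frac Ks\Big)+2.4\,K\,\mathbb 1[w>1]\Big).$$

The last term covers the binary levels, because $\ln2\cdot\sum_{i\ge0}2^{-i/2}<2.4$. If $m\ge K$, then $s<2K$ and the bracket is at most $s+K+2.4K\le6\kappa_m$. If $m<K$, then $w=1$ and $s=m$, and the bracket is at most $m+m\ln(2K/m)\le2\kappa_m$.

Every active request that $\boldsymbol c$ hits is counted at least once in $\sum_kH_k(c_k)$. This proves the claim for the sum over active trials. In the remaining trials, $z_t(j_t)=1\ge h_t(\boldsymbol c)$. □

Step 1 can be done by bisection. The derivative of $\lambda$ is polynomially bounded. Also $mV\le T+6\kappa_m/\eta$, as follows from $F\le T$ and (2) at leaf $0$. So $O(\ln(KmT/\eta))$ evaluations of $\lambda$ suffice, each taking time $O(Km)$. In step 2, adding $\mathbb 1_{\ge p}$ shifts each subtree off the path to $p$ by either zero or one. With prefix and suffix sums at the root, each $x_{k,p}$ takes time $O(\ln 2m)$.

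Numbers in $[0,1]$ with sum at most $n$ are easily rounded to a set. Lay them out as consecutive half-open intervals, and select those that contain a point of a uniformly shifted integer grid. This selects at most $n$ items, each with the prescribed probability. The learner ranks these items first.

**Theorem 3.2.** *Fix a cutoff $n\le N$. There is a learner with*

$$\mathbb E[A_n-B_n]\le10\sqrt{T\kappa_n}.$$

*For each $1\le m<n$ there is a learner with*

$$\mathbb E[A_n-B_m]\le\frac{24\,\kappa_m\,n}{n-m}.$$

*Both take time $O(KN\ln(KNT))$ per trial.*

**Proof.** For the first bound, run $\mathrm{Cover}(n,\eta)$ and round $z_t/(1+4\eta)$. The expected regret is at most $4\eta T+6\kappa_n/\eta$. Take $\eta=\sqrt{3\kappa_n/(2T)}$; if this exceeds one, the claim is trivial. For the second bound, run $\mathrm{Cover}(m,\eta)$ with $\eta=(n-m)/(4n)$. Then $(1+4\eta)m\le n$, so we can round $z_t$ itself. □

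## 4. The randomized algorithm for all cutoffs

The sets produced for different cutoffs need not be nested. We use them only as benchmarks, and measure by a potential how far the ranking has fallen behind them.

### 4.1. Sorting by a forecast

A *potential* is a number $\Phi\ge0$ computed from the history. Given the history and the current lists, let $\Phi'(\pi,j)$ be its next value if the learner plays $\pi$ and item $j$ is requested. A ranking *sorts* a vector $v$ if it lists the items in nonincreasing order of $v_j$. We call the potential *admissible* if the following conditions hold.

- Initially $\Phi\le1$.
- The value $\Phi'(\pi,j)$ is computable in polynomial time and is at most $U(\Phi+1)$, for a known, polynomially bounded $U$.
- Whenever $v$ is a distribution on the items and $\pi$ sorts $v$, we have $\sum_jv_j\Phi'(\pi,j)\le\Phi+1/T$.

An average of admissible potentials is admissible.

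**Lemma 4.1.** *For every admissible potential there is a polynomial-time learner under which its expected final value is at most $14$.*

**Proof.** In each trial we solve a zero-sum game by the method of [13]. Over $I$ rounds with $J$ actions and gains in $[0,1]$, Hedge has average regret at most $\sqrt{\ln J/(2I)}$ [7, Theorem 2.2]. Run it for $I=\lceil U^2T^2\ln(KN)\rceil$ rounds, with the current items as actions. When it proposes the distribution $v^i$, choose a ranking $\pi^i$ that sorts $v^i$, and give item $j$ the gain $\Phi'(\pi^i,j)/(U(\Phi+1))$. Then for every item $j$,

$$\frac1I\sum_i\Phi'(\pi^i,j)\le\frac1I\sum_i\sum_{j'}v^i_{j'}\Phi'(\pi^i,j')+\frac{\Phi+1}T\le\Phi+\frac{2(\Phi+1)}T.$$

The learner plays a uniformly random $\pi^i$. In expectation, $\Phi+1$ grows by a factor of at most $1+2/T$ per trial. Its expected final value is therefore at most $2e^2<15$. □

We will use the following inequality. Suppose that $\pi$ sorts a nonnegative vector $v$, and let $\tau$ be the entry of $v$ at position $n$. If $0\le z(j)\le1$ for all $j$, then

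$$\sum_jv_j\big(z(j)-\mathbb 1[\pi(j)\le n]\big)\le\tau\Big(\sum_jz(j)-n\Big). \tag{5}$$

This holds because $(v_j-\tau)(z(j)-\mathbb 1[\pi(j)\le n])\le0$ for every $j$.

### 4.2. One range of cutoffs

Fix a power of two $\nu\le N$. We treat the cutoffs $n\le N$ with $\nu\le n<2\nu$. Put $\kappa=\kappa_\nu$ and $\eta=\min\{1,\sqrt{\kappa/T}\}$. Let $L\ge0$ be the least integer such that

$$2^{L/2}\kappa\ge\ln2\nu.$$

If $L\ge1$, then $\min\{\nu,K\}\le\kappa<\ln2\nu<\nu$. In that case $\kappa=K<\ln2\nu$.

**The tree.** The root is the set of all combined lists whose size is one of these cutoffs. For $1\le\ell\le L$, the nodes of depth $\ell$ are the classes of these lists that have the same vector

$$\big(\lfloor c_k/W_\ell\rfloor\big)_{k\le K},\qquad\text{where } W_\ell=2^{1-\ell}\nu/K.$$

This vector specifies a box $\boldsymbol a\le\boldsymbol c\le\boldsymbol b$ in $\{0,\dots,N\}^K$ with

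$$|\boldsymbol b|-|\boldsymbol a|\le2^{1-\ell}\nu. \tag{6}$$

The box of the root is $\{0,\dots,N\}^K$, and the boxes along any path are nested. Finally, each node of depth $L$ is split into leaves according to the size of its lists. We write $n_e$ for the size belonging to leaf $e$.

A node of depth $L$ has at most $\nu$ children. If $L\ge1$, then the root has at most $\binom{3K}K\le8^K$ children, and each node of depth $1,\dots,L-1$ has at most $2^K$. The minimality of $L$ gives $2^L<2(\ln(2\nu)/K)^2$. Using $(x/K)^K\le e^{x/e}$ and $K<\ln2\nu$, we see that the number of nodes of depth $L$ is at most

$$2^{K(L+2)}\le8^K\Big(\frac{\ln2\nu}K\Big)^{2K}\le(2\nu)^{\ln8+2/e}\le(2\nu)^3.$$

So the tree has polynomial size. It can be built in polynomial time, since a box contains a list of size $n$ exactly when $|\boldsymbol a|\le n\le|\boldsymbol b|$.

**The benchmarks.** Let $e$ be a leaf whose parent has the box $[\boldsymbol a,\boldsymbol b]$. Set $z^e_t(j)=1$ for every item $j$ on the combined list $\boldsymbol a$. For the other items, take $z^e_t(j)$ from a copy of $\mathrm{Cover}(n_e-|\boldsymbol a|,\eta)$ that runs on slots $a_k+1,\dots,b_k$ of each list $k$. This copy disregards the trials in which $\boldsymbol a$ hits. If its budget is zero, it returns zeros.

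Since $n_e<2\nu$, Lemma 3.1 gives

$$\sum_jz^e_t(j)\le n_e+8\eta\nu,\qquad \sum_t\big(h_t(\boldsymbol c)-z_t^e(j_t)\big)\le\frac{12\kappa}\eta\quad\text{for all }\boldsymbol c\in e. \tag{7}$$

**The scores.** Turn the tree into a soft-max tree with uniform priors and rate $\eta2^{\ell/2}$ at depth $\ell$. Give leaf $e$ the score

$$G(e)=\sum_t\big(z^e_t(j_t)-\mathbb 1[\pi_t(j_t)\le n_e]\big),$$

summed over the trials so far. Call the value at the root $\Psi^\nu$.

In (2), depth $L$ contributes at most $\ln\nu/(\eta2^{L/2})\le\kappa/\eta$. If $L\ge1$, the other depths contribute at most

$$\frac K\eta\Big(\ln8+\ln2\sum_{\ell\ge1}2^{-\ell/2}\Big)\le\frac{4\kappa}\eta.$$

Together with (7), this shows that for every cutoff $n$ of the range,

$$A_n-B_n\le\Psi^\nu+17\kappa/\eta. \tag{8}$$

**Lemma 4.2.** *Let $\pi$ sort a distribution $v$, and let $\theta_\nu$ be the entry of $v$ at position $\nu$. Let $\delta(j)\in[-1,1]$ be the change of $\Psi^\nu$ when $\pi$ is played and $j$ is requested. Then*

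$$\sum_jv_j\,\delta(j)\le25\,\eta\,\nu\theta_\nu\qquad\text{and}\qquad\sum_jv_j\,\delta(j)_+\le24\,\nu\theta_\nu.$$

**Proof.** We drop the trial index. Leaf $e$ changes by $\delta_e(j)=z^e(j)-\mathbb 1[\pi(j)\le n_e]$. If $\pi(j)\le\nu$, then all these changes are nonpositive, and hence so is $\delta(j)$. Replacing $v_j$ by $v'_j=\min\{v_j,\theta_\nu\}$ therefore decreases neither left side. Note that $\pi$ also sorts $v'$. We bound the three kinds of terms in Lemma 2.1.

*Leaves.* By (5) and (7), every leaf satisfies $\sum_jv'_j\delta_e(j)\le8\eta\nu\theta_\nu$.

*Internal nodes below the root.* Let $u$ have depth $\ell\ge1$ and box $[\boldsymbol a,\boldsymbol b]$. All leaves below $u$ have $z^e(j)=1$ for items on $\boldsymbol a$, and $z^e(j)=0$ for items not on $\boldsymbol b$. Their cutoffs lie between $|\boldsymbol a|$ and $|\boldsymbol b|$. By (6), at most $2^{2-\ell}\nu$ items have $\omega_u(j)\ne0$. Also $\omega_u(j)\le2$ always. Hence

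$$\sum_jv'_j\cdot\frac18\sum_{\substack{u\text{ internal}\\u\ne\rm root}}P(u)\,\eta_u\,\omega_u(j)^2\le\theta_\nu\sum_{\ell\ge1}\frac{\eta2^{\ell/2}}2\,2^{2-\ell}\nu\le5\eta\nu\theta_\nu.$$

*Children of the root.* Each child $u$ satisfies $\sum_j|\delta_u(j)|\le12\nu$. If $u$ is a leaf, this follows from (7). Otherwise $|\delta_u(j)|\le1$, and $\delta_u(j)$ vanishes except on the first $2\nu$ items of $\pi$ and the at most $3\nu$ items on $\boldsymbol b$.

The quadratic term of (3) thus contributes at most $12\eta\nu\theta_\nu$. Adding the three contributions proves the first claim. For the second, (3) gives $\delta(j)_+\le2\sum_uP(u)|\delta_u(j)|$, where the sum is over the children of the root. □

### 4.3. Joining the ranges

Exponential weights over the ranges would add a $\ln\ln N$ term. We avoid it by noting that one forecast cannot be noisy on many ranges at once. Indeed, $\nu\theta_\nu$ is at most twice the mass of $v$ on the positions in $(\nu/2,\nu]$. Summing over powers of two gives

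$$\sum_\nu\nu\theta_\nu\le2. \tag{9}$$

Write $\eta_\nu$ for the rate of range $\nu$. After $t$ trials, put

$$R_\nu=\Psi^\nu-25\eta_\nu t,\qquad \Phi^{(1)}=\frac1{2600\,T}\sum_\nu(R_\nu)_+^2.$$

We check that $\Phi^{(1)}$ is admissible. It starts at zero, and the growth condition follows from $(R+1)_+^2\le2R_+^2+2$.

Now let $\pi$ sort $v$, and draw $j$ from $v$. The change $D$ of $R=R_\nu$ lies in $[-26,1]$. Since $\nu\theta_\nu\le1$, Lemma 4.2 gives $\mathbb ED\le0$ and $\mathbb ED_+\le24\nu\theta_\nu$. Moreover,

$$(R+D)_+^2-R_+^2\le\begin{cases}53D_+&\text{if }R\le26,\\(2R-26)D+52D_+&\text{if }R>26.\end{cases}$$

The second case uses $D^2\le26|D|=26(2D_+-D)$. By (9), the expected increase of $\sum_\nu(R_\nu)_+^2$ is at most $53\cdot24\cdot2<2600$, as required.

Our algorithm applies Lemma 4.1 to the average of $\Phi^{(1)}$ and at most two further admissible potentials, which are defined in Section 4.4. Each of these potentials then has expected final value at most $42$.

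**Theorem 4.3.** *For arbitrary overlapping and changing base lists, this algorithm runs in polynomial time and satisfies*

$$\mathbb E\Big[\max_{1\le n\le N}\frac{A_n-B_n}{\sqrt{\kappa_n}}\Big]=O(\sqrt T).$$

**Proof.** Let $\nu\le n<2\nu$. If $\kappa_\nu>T$, then $A_n-B_n\le T\le\sqrt{T\kappa_n}$. Otherwise $\eta_\nu=\sqrt{\kappa_\nu/T}$, and (8) gives

$$A_n-B_n\le R_\nu+42\sqrt{T\kappa_\nu}\le\sqrt{2600\,T\,\Phi^{(1)}}+42\sqrt{T\kappa_n}.$$

Divide by $\sqrt{\kappa_n}\ge1$, take the maximum over $n$, and apply Jensen's inequality. □

This also handles costs that depend on the position of the request. Let $f$ be nondecreasing on $\{1,\dots,N+1\}$, and charge $f(\min\{i,N+1\})$ for a request at position $i$. In an interleaving, the position of an item is that of its first slot.

**Corollary 4.4.** *Without knowing $f$, the algorithm has expected cost at most that of the best interleaving plus*

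$$O\Big(\sqrt T\,\sum_{n=1}^N\big(f(n+1)-f(n)\big)\sqrt{\kappa_n}\Big).$$

**Proof.** The cost of a request is $f(1)$ plus the sum of $f(n+1)-f(n)$ over the cutoffs $n$ at which it is missed. Every interleaving has at least $B_n$ misses at cutoff $n$. □

For the linear cost proposed in [21], the regret is $O(N\sqrt{TK})$. For reciprocal rank it is $O(\sqrt{T\ln K})$, because $\kappa_n\le n\ln(eK)$. The latter is the order of the usual bound for competing with the best *single* base list.

### 4.4. Spare slots and small losses

Let $\Delta_n=\ln|\mathbb C_{n,K}|+\ln\ln(3T)$.

**Theorem 4.5.** *The algorithm of Theorem 4.3 also has the following guarantees.*

*(a) For all $1\le m<n\le N$,*

$$\mathbb E[A_n-B_m]=O\Big(\frac{(\kappa_m+\ln n)\,n}{n-m}\Big).$$

*(b) If the base lists are promised to be disjoint, then for every fixed sequence of trials and every $n\le N$,*

$$\mathbb EA_n\le B_n+O\big(\sqrt{B_n\Delta_n}+\Delta_n\big).$$

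Part (a) shows that one spare slot makes the regret independent of $T$. Part (b) gives the Hedge bound of [21] at all cutoffs at once, up to the $\ln\ln T$ term.

**Proof.** (a) For each pair $m<n$, run $\mathrm{Cover}(m,\eta)$ with $\eta=\eta_{m,n}=(n-m)/(5n)$. Since $xe^{1-x}\le1$, we have $me^{5\eta}\le n$. Hence $\sum_jz_t(j)\le e^{4\eta}m\le e^{-\eta}n$. Define

$$G_{m,n}=\sum_t\big(z_t(j_t)-\mathbb 1[\pi_t(j_t)\le n]\big),\qquad\Phi^{(2)}=\sum_{m<n}n^{-3}\exp(\eta_{m,n}G_{m,n}).$$

Let $\pi$ sort $v$, and let $\tau$ be the entry of $v$ at position $n$. By convexity,

$$e^{\eta(z(j)-\mathbb 1[\pi(j)\le n])}-1\le\begin{cases}-(1-e^{-\eta})(1-z(j))&\text{if }\pi(j)\le n,\\(e^\eta-1)\,z(j)&\text{if }\pi(j)>n.\end{cases}$$

In the first case the bound is nonpositive and $v_j\ge\tau$. In the second it is nonnegative and $v_j\le\tau$. So its average under $v$ is at most

$$\tau(1-e^{-\eta})\Big(e^\eta\sum_jz(j)-n\Big)\le0.$$

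Thus $\Phi^{(2)}$ is admissible. Jensen's inequality gives $\mathbb EG_{m,n}\le\ln(42n^3)/\eta$, and Lemma 3.1 gives $A_n-B_m\le G_{m,n}+6\kappa_m/\eta$.

(b) Let $Q=\lceil\log_22T\rceil$. For each $n$ and each $\eta\in\{2^{-1},\dots,2^{-Q}\}$, run Hedge on $\mathbb C_{n,K}$ with update factor $e^{-\eta}$. Let $z_t(j)$ be the probability that its combined list contains $j$. For disjoint lists, these probabilities sum to $n$ and can be computed by the recurrences of [21, Section 4]. The bound of [12] states that

$$\sum_t(1-z_t(j_t))\le\frac{\eta B_n+\ln|\mathbb C_{n,K}|}{1-e^{-\eta}}.$$

Define

$$Y_{n,\eta}=\prod_t\Big(1+\eta\big(z_t(j_t)-\mathbb 1[\pi_t(j_t)\le n]\big)\Big),\qquad\Phi^{(3)}=\sum_{n,\eta}\frac{Y_{n,\eta}}{2n^2Q}.$$

By (5), $\Phi^{(3)}$ is admissible. We include it only when the lists are promised to be disjoint. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$\ln Y_{n,\eta}\ge\eta(1-\eta)A_n-\eta(1+\eta)\sum_t(1-z_t(j_t)).$$

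Also $\mathbb E\ln Y_{n,\eta}\le\ln(84n^2Q)=O(\Delta_n)$, because $|\mathbb C_{n,K}|\ge n+1$. Together these give $\mathbb EA_n\le B_n+O(\eta B_n+\Delta_n/\eta)$. Choose $\eta$ within a factor of two of $\min\{\frac12,\sqrt{\Delta_n/B_n}\}$. □

## 5. Lower bounds

### 5.1. Lower bound for arbitrary learners

We embed many independent coin-guessing games, as in the standard lower bounds for expert advice [7]. The request is always uniform on a fixed set of items, so the learner gains nothing by concentrating on some of the games.

**Theorem 5.1.** *Let $1\le m\le n\le N$. For every learner there is a fixed sequence of $T$ trials on which*

$$\mathbb E[A_n-B_m]\ge\frac1{24}\min\{T,\sqrt{T\kappa_m}\}-\frac{(n-m)T}{2m}.$$

**Proof.** Let $g=\min\{m,\lfloor K/2\rfloor\}$ and $d=\lfloor\log_2(K/g)\rfloor\ge1$. With $r=\min\{m,K\}$ we have $g\le r\le3g$. Therefore

$$\kappa_m\le3g\big(1+(d+1)\ln2\big)\le8gd.$$

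Write $m=m_1+\dots+m_g$ with all $m_i\ge\lfloor m/g\rfloor\ge m/(2g)$. Form $g$ groups of $2^d$ lists each, and index the lists of a group by $\sigma\in\{0,1\}^d$. Group $i$ owns two blocks of $m_i$ items, numbered $0$ and $1$. All blocks are disjoint.

In each trial draw $\xi$ uniformly from $\{1,\dots,d\}$. List $\sigma$ of group $i$ shows block $\sigma_\xi$ of that group at its top. All other slots hold items that are never requested. Independently of $\xi$, the request is uniform on the $2m$ block items. The learner therefore hits with probability at most $n/(2m)$.

Among the trials with a given $\xi$, let $S_{i,\xi}$ be the number of requests to block $1$ of group $i$, minus the number to block $0$. In each group, some list shows the more frequently requested block for every $\xi$. Taking $m_i$ slots from that list in each group gives a combined list of size $m$ with

$$\frac T2+\frac12\sum_{i,\xi}|S_{i,\xi}|$$

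hits.

Each $S=S_{i,\xi}$ is a sum of $T$ independent symmetric variables with values in $\{0,\pm1\}$, which are nonzero with probability $p=m_i/(md)\ge1/(2gd)$. So $\mathbb ES^2=Tp$ and $\mathbb ES^4\le Tp+3(Tp)^2$. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac12\min\{Tp,\sqrt{Tp}\}.$$

The best combined list thus has at least $T/2+\frac18\min\{T,\sqrt{Tgd}\}$ hits in expectation. The claimed bound holds on average over the sequences, and hence for one of them. □

Taking $m=n$ shows that the minimax regret at cutoff $n$ is

$$\Theta\big(\min\{T,\sqrt{T\kappa_n}\}\big).$$

Theorem 4.3 attains this rate for all $n$ simultaneously.

Now suppose that $\varepsilon=(n-m)/m$ lies in $(0,\frac1{24}]$. Using $\lceil\kappa_m/(24\varepsilon)^2\rceil$ trials gives regret $\Omega(\kappa_m/\varepsilon)$, and longer horizons can be padded with ignored requests. For such $\varepsilon$ and $T$, the second bound of Theorem 3.2 is therefore optimal up to a constant. So is Theorem 4.5(a), provided that $\kappa_m\ge\ln n$.

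### 5.2. Linear regret for interleaving learners

Take two disjoint lists of length two. Request the first item of list 1 with probability $1/3$, and the second item of list 2 with probability $2/3$. The combined list $(1,0)$ hits with probability $1/3$, and $(0,2)$ hits with probability $2/3$.

For every interleaving, however, the hit probabilities at cutoffs 1 and 2 add up to at most $2/3$. A learner that outputs interleavings therefore has expected regret at least $T/6$ at one of the two cutoffs, whatever its running time.

## 6. When duplicates are free

Following [21], we have charged the comparator for every slot. A stronger comparator runs through a fixed interleaving, skips the items it has already seen, and keeps the first $n$ distinct ones. We call it a *deduplicated interleaving*. Against this comparator even improper learning faces a known barrier.

**Theorem 6.1.** *Fix $\gamma>0$ and $N=2$. Suppose that a polynomial-time learner has expected regret at most $\mathrm{poly}(K)\,T^{1-\gamma}$ at cutoff $2$ against deduplicated interleavings, on every fixed sequence. Then disjunctions are agnostically learnable in polynomial time, and DNF formulas are PAC learnable in polynomial time.*

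**Proof.** We simulate online prediction of labeled examples $x\in\{0,1\}^{K-1}$. There are three items, called *blank*, *yes* and *no*. For $k<K$, list $k$ is (*yes*, *blank*) if $x_k=1$, and (*blank*, *yes*) otherwise. List $K$ is (*blank*, *no*). A fresh fair coin decides whether we request *blank* or the item that names the label.

For a set $X$ of variables, consider an interleaving that starts with the top of list $K$, continues with the tops of the lists in $X$, and then takes the second slot of list $K$. Its first two distinct items are *blank* and the value of $\bigvee_{k\in X}x_k$. It misses with probability $1/2$ if this disjunction errs on the example, and it hits otherwise.

If the learner's first two items include *blank*, we predict the other one. Otherwise we predict arbitrarily. Whenever our prediction is wrong, the learner misses with probability at least $1/2$. So our expected regret against each monotone disjunction is at most twice the learner's regret bound.

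Adding negated variables covers all disjunctions, and online-to-batch conversion gives an agnostic learner. By Kearns, Schapire and Sellie [15], a polynomial-time agnostic learner for conjunctions, or equivalently for disjunctions, yields a polynomial-time PAC learner for DNF. □

No such DNF learner exists under the random $k$-SAT assumption of Daniely and Shalev-Shwartz [8].

## 7. Open problems

We have determined the minimax regret for combining overlapping lists up to a constant factor, as a function of $K$, $n$ and $T$. One polynomial-time ranking algorithm attains it at every cutoff. Several questions remain.

- Theorem 4.5(b) needs disjoint lists. With overlap and no spare slot, can an efficient learner have regret $O(\sqrt{B_n\Gamma}+\Gamma)$ with $\Gamma$ polynomial in $K$ and $\ln N$?
- The algorithm for one cutoff takes nearly linear time, whereas the algorithm for all cutoffs takes time given by a polynomial of high degree. Can (1) be achieved in nearly linear time per trial?
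- Is the term $\ln n$ in Theorem 4.5(a) needed? By Theorem 3.2 it is not needed for a single pair of sizes.
- We do not charge for changing the ranking. In caching, every item that enters the first $n$ positions must be loaded. What regret is possible at all cutoffs when these loads are counted?
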